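# True Parameters and Noisy Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews, Barnhard, and Carlson (2026) give a confidence interval, based on the $J$-statistic, that covers the true parameter of a misspecified linear minimum distance model under every rotation-invariant prior on misspecification. When the moments are estimated, their result covers such priors only under efficient weighting, and without it coverage can be arbitrarily low. We remove this restriction. For a large class of intervals and normal sampling error with any covariance matrix, worst-case coverage over all rotation-invariant priors equals the smaller of two numbers: coverage under correct specification, and coverage in the limit of infinite misspecification. This yields an interval with exactly nominal worst-case coverage, at every level and with a fixed number of moments. It reduces to the earlier interval in the population problem and under efficient weighting. We also show how to widen an interval for the pseudo-true value so that it covers the true value.

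Keywords: Model Misspecification, Rotation-Invariance, Average Coverage

JEL Codes: C11, C12, C52

## 1 Introduction

An estimate from an economic model can miss its target because the sample is finite or because the model is wrong. Conventional standard errors address the first problem. Misspecification-robust standard errors, such as those of Hall and Inoue (2003), remain valid in the presence of the second. The intervals they deliver, however, cover the probability limit of the estimator, and this pseudo-true value need not be the quantity of interest.

Andrews, Barnhard, and Carlson (2026, henceforth ABC) show how to cover the quantity of interest itself. They take the weighting matrix $W$ to describe the researcher's beliefs, in the sense that the prior on the moment violations is rotation-invariant in the geometry defined by $W$. Their Proposition 5 gives an interval with correct ex-ante coverage under every such prior, whatever the prior says about the size of the violations.

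That result concerns population moments. Its extensions to estimated moments, ABC's Propositions 6 and 7, require the *sum* of misspecification and sampling error to be rotation-invariant. If $W$ describes beliefs about misspecification, this forces the sampling covariance $\Sigma$ to be proportional to $W^{-1}$. One could instead choose $W$ to suit the sum, but that choice depends on the size of the violations, which the method is meant to leave free. The restriction matters in practice. Andrews, Chen, and Tecchio (2025) survey 22 papers with over-identified models and find that 14 report no efficiently weighted estimates.

This paper allows $W$ and $\Sigma$ to be unrelated, and has three main results. First, we compute the exact worst-case coverage, over all rotation-invariant priors, of intervals whose squared half-width is a constant plus a quadratic form in suitable residuals. The least favorable amount of misspecification is always either zero or infinite.

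Second, we use this fact to construct an interval that:

1. has worst-case coverage exactly equal to the nominal level;
2. places no restriction on the distribution of the size of misspecification;
3. requires one quantile of a Gaussian quadratic form and, when centered at the minimum distance estimate, at most one additional degree of freedom; and
4. coincides with ABC's interval when $\Sigma$ is zero or proportional to $W^{-1}$.

Third, we give conditions under which one may simply add the squared half-width of a standard interval for the pseudo-true value to the squared half-width of ABC's interval, with no Bonferroni correction. This rule needs only one standard error. It is asymptotically valid under local and global misspecification alike.

The closest statistical precedent is the solution to the Behrens–Fisher problem by McCullough, Gurland, and Rosenberg (1960) and Banerjee (1961), which adds squared half-widths in a normal model. For normal priors, our first result follows from the convexity argument behind that solution. Our contribution, which to our knowledge is new, is the passage to all rotation-invariant priors. Exact results for scale-invariant statistics make this passage automatically (Efron 1969; Jensen 1979), which is what ABC use. Coverage inequalities do not, as we show by example.

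Several other papers treat misspecification as random. Kline (2026) allows general $\Sigma$ and the wider class of exchangeable violations, but requires local misspecification, fourth moments, and a growing number of moment conditions. Chernozhukov, Hansen, Kong, and Wang (2025) work with a specified prior. Jeong and Rothenhäusler (2022) obtain $t$ intervals when random perturbations inflate the sampling covariance by a scalar, which corresponds to the proportional case above. In meta-analysis, Michael, Thornton, Xie, and Tian (2019) obtain finite-sample coverage under normal random effects.

Section 2 describes the model. Section 3 derives worst-case coverage, and Section 4 constructs the intervals. Proofs follow the references.

## 2 Setting

### 2.1 Minimum Distance with Estimated Moments

The researcher observes
$$Y=X\theta+\mu+\varepsilon\in\mathbb R^k,\tag{1}$$
where $X$ is $k\times p$ with rank $p<k$, $\mu$ is the violation of the population moment conditions at the true $\theta$, and $\varepsilon$ is sampling error. The target is $v'\theta$ for some $v\ne0$. For a positive definite weighting matrix $W$, write $\|u\|_W^2=u'Wu$ and
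$$\hat\theta_W=(X'WX)^{-1}X'WY,\qquad J=\min_b\|Y-Xb\|_W^2 .$$
The pseudo-true value is $\theta_W=\theta+(X'WX)^{-1}X'W\mu$.

Until Section 4.2 we condition on $X$, $W$, and the sampling covariance $\Sigma$. As in ABC, coverage is averaged over a prior $\pi$ for $(\theta,\mu)$.

**Assumption 1.** *Under $\pi$, the vectors $W^{1/2}\mu$ and $OW^{1/2}\mu$ have the same distribution for every orthogonal matrix $O$.*

**Assumption 2.** *Given $(\theta,\mu)$, $\varepsilon\sim N(0,\Sigma)$, where $\Sigma$ is positive semidefinite.*

Let $\Pi$ denote the class of priors satisfying Assumption 1. It contains the priors considered by ABC, by their Lemma 2. The magnitude $R=\|\mu\|_W$ may have any distribution, and may depend on $\theta$. ABC's population problem is the case $\Sigma=0$.

**Example: Linear IV.** Let $\theta$ be an average treatment effect and $Y_j$ the IV estimate based on instrument $j$ alone, so that $X=\iota$ is a vector of ones. Then $\mu_j$ is the gap between the $j$th IV estimand and $\theta$. A researcher who favors no direction for these gaps takes $W=I$. The estimates come from one sample, so their sampling errors will typically be correlated, for reasons unrelated to beliefs about $\mu$. △

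### 2.2 Sampling Error and Rotation-Invariance

Fix $\beta\in(0,1)$. Let $z$ and $t_d$ be the $1-\beta/2$ quantiles of the standard normal distribution and of the $t$ distribution with $d$ degrees of freedom. With $\sigma_v^2=v'(X'WX)^{-1}v$, ABC's interval is
$$CI_{ABC}=\left[v'\hat\theta_W\pm t_{k-p}\,\sigma_v\sqrt{J/(k-p)}\right].$$
It has coverage $1-\beta$ when $W^{1/2}(\mu+\varepsilon)$ is rotation-invariant and almost surely nonzero.

Under our assumptions, the characteristic function of $\mu+\varepsilon$ at $u$ is a function of $u'W^{-1}u$ multiplied by $\exp(-u'\Sigma u/2)$. The first factor is nonzero near the origin. Hence the sum is rotation-invariant if and only if $\Sigma$ is a multiple of $W^{-1}$.

**Example: Linear IV (Continued).** Suppose $\Sigma\propto(1-\rho)I+\rho\iota\iota'$ with $0\le\rho<1$. If the model is correct, $CI_{ABC}$ covers with probability
$$\Pr\left\{|T_{k-1}|\le t_{k-1}\sqrt{\frac{1-\rho}{1+(k-1)\rho}}\right\},\tag{2}$$
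where $T_{k-1}$ is $t$-distributed. For $k=3$ and $\beta=0.05$, this is about $0.84$ at $\rho=0.5$ and $0.50$ at $\rho=0.9$. It tends to zero as $\rho\to1$. △

## 3 Worst-Case Coverage

### 3.1 A Class of Intervals

We allow the center to be any estimator $a'Y$ with $X'a=v$. The leading choice is $a_W=WX(X'WX)^{-1}v$, which gives $v'\hat\theta_W$. Define
$$\sigma^2=a'W^{-1}a,\qquad s^2=a'\Sigma a .$$
Thus $s$ is the usual standard error, and $\sigma=\sigma_v$ when $a=a_W$.

We measure misspecification using residuals that are uncorrelated with the estimator under both sources of error. Let
$$X_+=[X,\;W^{-1}a,\;\Sigma a],\qquad d=k-\operatorname{rank}(X_+),\qquad J_+=\min_b\|Y-X_+b\|_W^2,$$
and assume $d\ge1$. For $a=a_W$ the column $W^{-1}a$ is redundant, so $d\ge k-p-1$. The column $\Sigma a$ lies in the span of $X$ exactly when $a'Y$ has minimum variance among linear unbiased estimators under correct specification (Zyskind 1967). When both columns are redundant, $J_+=J$ and $d=k-p$.

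Choose a $k\times d$ matrix $M$ with $M'X_+=0$ and $M'W^{-1}M=I_d$, so that $J_+=\|M'Y\|^2$, and put $\Omega=M'\Sigma M$. For $\kappa\ge0$ and a positive semidefinite $d\times d$ matrix $A$, consider
$$CI(\kappa,A)=\left[a'Y\pm\sqrt{\kappa+Y'MAM'Y}\right].$$

To describe its behavior, let $U$ be uniform on the unit sphere in $\mathbb R^k$, and write $\bar U=(U_2,\dots,U_{d+1})'$. Let $Z\sim N(0,1)$, $\xi\sim N(0,\Omega)$, and $G\sim N(0,I_d)$, with $U,Z,\xi,G$ independent.

**Lemma 1.** *Under Assumptions 1 and 2, conditional on $R=r$,*
$$(a'Y-v'\theta,\;M'Y)\sim(\sigma rU_1+sZ,\;r\bar U+\xi).$$

### 3.2 Least Favorable Priors

The non-coverage probabilities at $r=0$ and in the limit $r\to\infty$ are
$$\beta_0=\Pr\{s^2Z^2>\kappa+\xi'A\xi\},\qquad \beta_\infty=\Pr\{\sigma^2Z^2>G'AG\}.$$
Our key inequality bounds non-coverage at every other $r$ by a weighted average of these two numbers. The weight is given by
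$$\omega_k(x)=E\exp\left\{-x^2(U_1^2+U_2^2)/2\right\},$$
which decreases from $\omega_k(0)=1$ to $\omega_k(\infty)=0$.

**Lemma 2.** *Let $1\le d\le k-1$, $\sigma>0$, and $r,s,\kappa\ge0$, and let $A$ and $\Omega$ be positive semidefinite. Then*
$$\Pr\left\{(\sigma rU_1+sZ)^2>\kappa+(r\bar U+\xi)'A(r\bar U+\xi)\right\}\le\omega\beta_0+(1-\omega)\beta_\infty,$$
*where $\omega=\omega_k(\sigma r/s)$, with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.*

The weight does not depend on $\kappa$, $A$, or $\Omega$. Averaging over $r$ gives our first main result.

**Proposition 1.** *Under Assumption 2, for every $\kappa\ge0$ and positive semidefinite $A$,*
$$\inf_{\pi\in\Pi}{\Pr}_\pi\{v'\theta\in CI(\kappa,A)\}=1-\max\{\beta_0,\beta_\infty\}.$$

In particular, when $\Sigma a_W$ lies in the span of $X$, $CI_{ABC}$ is valid under all rotation-invariant priors if and only if it is valid under correct specification. In the IV example, (2) is its exact worst-case coverage.

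For intuition, take $\mu\sim N(0,\tau^2W^{-1})$. Non-coverage is then convex in the share of the estimator's variance that is due to misspecification, and so lies below its chord. This is the classical argument. A normal prior is a mixture of uniform distributions on spheres, so the gap between the chord and the curve is, after rescaling, a Laplace transform of the gap in Lemma 2. We prove that this transform is completely monotone, which signs the gap on each sphere separately.

**Normal Priors Are Not Enough.** Validity under all normal priors does not by itself control coverage over $\Pi$. Let $\Sigma=0$ and $p=1$. Report ABC's interval at level $1-\beta/2$, except that when $1\le J\le1+k^{-3/4}$, report only its center. Under a normal prior $\log J$ has density $O(\sqrt k)$, so the exception has probability $O(k^{-1/4})$, uniformly in $\tau$. For large $k$ the rule is therefore valid under all normal priors and their scale mixtures. If instead $R^2=1+k^{-3/4}$, then $J=R^2(1-U_1^2)$ with $U_1^2=O_p(1/k)$. The exception then occurs with probability tending to one, and coverage tends to zero.

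**The Extra Regressor Is Needed.** Proposition 1 can fail if $\Sigma a$ is omitted from $X_+$. Take $X=(1,0)'$, $W=I$, $v=1$, $\varepsilon=(Z,Z/2)'$, and $\beta=0.05$. Then $CI_{ABC}=[Y_1\pm t_1|Y_2|]$ always covers when $\mu=0$, since $t_1>2$. It fails to cover when the two variables $Y_1-\theta\pm t_1Y_2$ have the same sign. Under the prior $N(0,\tau^2I)$, the probability of this event is strictly increasing in their correlation, which equals
$$\frac{q-t_1^2}{q+t_1^2}+O(\tau^{-4}),\qquad q=\frac{\tau^2+1}{\tau^2+1/4}.$$
Since $q-1$ is positive and of order $\tau^{-2}$, non-coverage approaches $\beta$ from above as $\tau\to\infty$. The worst case is thus at neither extreme.

## 4 Confidence Intervals for True Parameters

Proposition 1 suggests calibrating one coefficient at each extreme. Let $\kappa^*$ be the smallest $\kappa\ge0$ such that
$$\Pr\left\{s^2Z^2>\kappa+t_d^2\sigma^2\|\xi\|^2/d\right\}\le\beta,\tag{3}$$
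and define
$$CI^*=\left[a'Y\pm\sqrt{\kappa^*+t_d^2\sigma^2J_+/d}\right].$$
Since $\kappa^*\le z^2s^2$, replacing $\kappa^*$ by $z^2s^2$ gives a wider interval in closed form.

**Proposition 2.** *Under Assumption 2:*

*(i) $\inf_{\pi\in\Pi}\Pr_\pi\{v'\theta\in CI^*\}=1-\beta$. If $\kappa^*>0$, coverage under correct specification is exactly $1-\beta$.*

*(ii) For $\kappa,c\ge0$, the interval $[a'Y\pm\sqrt{\kappa+cJ_+}]$ undercovers for some $\pi\in\Pi$ if $c<t_d^2\sigma^2/d$, or if $c=t_d^2\sigma^2/d$ and $\kappa<\kappa^*$.*

*(iii) If $a=a_W$ and $\Sigma$ is a nonnegative multiple of $W^{-1}$, then $CI^*=CI_{ABC}$. Coverage then equals $1-\beta$ under every $\pi\in\Pi$ for which $\mu+\varepsilon\ne0$ almost surely.*

Part (iii) recovers ABC's result, and part (i) extends their guarantee to arbitrary $\Sigma$. In general $CI^*$ may overcover between the two extremes. The next result describes the cost when there are many moments. Let
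$$V=s^2+\sigma^2R^2/k,\qquad \bar s^2=\sigma^2\operatorname{tr}(\Omega)/d .$$
Here $V$ is the mean squared error of $a'Y$ given $R$, and $\bar s^2$ is the average sampling variance of the residuals, on the scale of the estimator.

**Proposition 3.** *Consider a sequence of models satisfying Assumptions 1 and 2, with $d\to\infty$, $s>0$, and $\sigma^2\lambda_{\max}(\Omega)/s^2$ bounded. The half-width $h$ of $CI^*$ satisfies*
$$\frac{h^2}{z^2\left(V+\max\{\bar s^2-s^2,0\}\right)}\to_p1 .$$

When $\bar s\le s$, the interval is thus asymptotically as short as $[a'Y\pm z\sqrt V]$, which requires knowledge of $R$. When $\bar s>s$ it can remain conservative in the limit.

**Example: Linear IV (Continued).** Here $\Sigma a_W$ is proportional to $\iota$, so $J_+=J$ and no degree of freedom is lost. For $k=3$, $\rho=0.5$, and $\beta=0.05$, solving (3) gives $\kappa^*\approx1.7s^2$. Adding this to the squared half-width of $CI_{ABC}$ raises worst-case coverage from $0.84$ to $0.95$. △

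Nonlinear models can be handled by test inversion, following Hartley (1964). Suppose $Y=y(\theta)+\mu+\varepsilon$, where $\theta$ is scalar, the derivative $\dot y$ never vanishes, $k\ge3$, and Assumption 1 holds given $\theta$. For each candidate $\vartheta$, compute $CI^*$ with $a=a_W$, using $Y-y(\vartheta)$ in place of $Y$ and $\dot y(\vartheta)$ in place of $X$. Retain $\vartheta$ if the result contains zero. At the true value this is model (1) with coefficient zero, so the retained set has coverage at least $1-\beta$.

### 4.1 From Pseudo-True to True Values

Computing $CI^*$ requires the full matrix $\Sigma$. Often a researcher has only an interval $[v'\hat\theta_W\pm H]$ for the pseudo-true value $v'\theta_W$. We can combine it with the ordinary $J$-statistic by setting
$$CI_H=\left[v'\hat\theta_W\pm\sqrt{H^2+t_{k-p}^2\,\sigma_v^2\,J/(k-p)}\right].\tag{4}$$

Call a prior *unimodal* if the law of $W^{1/2}\mu$ is a mixture of uniform distributions on centered balls, with radius zero allowed. This includes every prior with a density that is non-increasing in $\|\mu\|_W$, such as the normal and $t$ priors discussed by ABC.

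**Proposition 4.** *Let Assumption 1 hold, and let $(\varepsilon,H)$ be independent of $\mu$, with $H\ge0$. Suppose that $a_W'\varepsilon\sim N(0,s^2)$ for some $s\ge0$, independently of $H$, and that $\Pr\{|a_W'\varepsilon|>H\}\le\beta$. Then $\Pr_\pi\{v'\theta\in CI_H\}\ge1-\beta$ under any one of the following conditions:*

*(i) $p\ge3$;*

*(ii) $\pi$ is unimodal;*

*(iii) Assumption 2 holds, $H$ is independent of $\varepsilon$, and $\Sigma a_W$ lies in the span of $X$.*

One may take $H=zs$. One may also take $H=t_\nu\hat s$ for an independent variance estimate $\hat s^2\sim s^2\chi^2_\nu/\nu$, in which case the guarantee holds in finite samples with $\Sigma$ unknown.

Under (i) or (ii), the distribution of the rest of $\varepsilon$ is unrestricted. This strengthens ABC's result even in the population problem, where $s=H=0$. Their interval remains valid if we add to $\mu$ any independent violation, however asymmetric, that leaves $v'\theta_W$ unchanged.

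The proof uses (i) only to ensure that $J$ has at most $k-3$ degrees of freedom. If $p<3$ and $k\ge4$, one can therefore cover all of $\Pi$ by appending fixed columns to $X$, up to rank three, when computing $J$, and replacing $k-p$ by $k-3$ in (4).

### 4.2 Confidence Intervals in Large Samples

We now drop exact normality and allow $X$ and $W$ to be estimated. For each $n$, let the sample moments be $g_n(\theta)=Y_n-X_n\theta$, with population violation $\mu_n$ at the true $\theta$, and set $\varepsilon_n=\sqrt n(g_n(\theta)-\mu_n)$. Let $CI_n$ be (4) computed from $(Y_n,X_n,W_n)$, with $H=z\hat s_n$ for a standard error $\hat s_n\ge0$. Probabilities refer to both the prior and the sample.

**Assumption 3.** *$(X_n,W_n)\to_p(X,W)$ and $\varepsilon_n=O_p(1)$. Moreover, there is a $\Sigma$ with $s^2=a_W'\Sigma a_W>0$ such that, for $\varepsilon\sim N(0,\Sigma)$, every $K<\infty$, and every bounded continuous $f$,*
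$$1\{\sqrt n\|\mu_n\|_W\le K\}\left(E[f(\varepsilon_n,\sqrt n\hat s_n)\mid\mu_n]-Ef(\varepsilon,s)\right)\to_p0 .$$

This asks for a central limit theorem and a consistent standard error only when misspecification is local.

**Proposition 5.** *Let Assumption 3 hold, and let each $\mu_n$ satisfy Assumption 1. Suppose that $p\ge3$, or that each prior is unimodal, or that $\Sigma a_W$ lies in the span of $X$. Then*
$$\liminf_{n\to\infty}\Pr\{v'\theta\in CI_n\}\ge1-\beta .$$

The prior may change arbitrarily with $n$. The result thus covers correct specification, local and global misspecification, every rate in between, and mixtures of these.

## 5 Conclusion

A researcher can choose the weighting matrix to reflect beliefs about misspecification and still account for sampling error of any covariance. For the intervals we study, checking coverage under all rotation-invariant priors reduces to two normal calculations. Calibrating to both gives an interval with exactly nominal worst-case coverage.

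One case remains open. We do not know whether $CI_H$, with the unmodified $J$-statistic and normal errors, is valid when $p\le2$, the estimator is inefficient, and the prior is not unimodal. The interval $CI^*$ handles this case whenever there are at least two over-identifying restrictions.

## 6 Proofs

**Proof of Lemma 1.** Multiplying $W^{1/2}\mu$ by an independent, uniformly distributed orthogonal matrix leaves its law unchanged. Given $R=r$, it is therefore uniform on the sphere of radius $r$. The columns of $W^{-1/2}[a/\sigma,\,M]$ are orthonormal, because $M'W^{-1}M=I_d$ and $M'W^{-1}a=0$. Hence, given $R=r$,
$$(a'\mu/\sigma,\;M'\mu)\sim(rU_1,\;r\bar U).\tag{5}$$
Since $M'\Sigma a=0$, the jointly normal variables $a'\varepsilon$ and $M'\varepsilon$ are independent of each other, and they are independent of $\mu$. Finally, $a'Y-v'\theta=a'(\mu+\varepsilon)$ and $M'Y=M'(\mu+\varepsilon)$. □

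The proof of Lemma 2 needs some preparation. Let $\mathcal L$ be the class of completely monotone functions on $(0,\infty)$, that is, finite functions of the form $\lambda\mapsto\int e^{-\lambda x}\,\nu(dx)$ for a nonnegative measure $\nu$ on $[0,\infty)$. The measure $\nu$ is unique. The class is closed under products, and under nonnegative sums, series, and mixtures whenever these are finite (see Schilling, Song, and Vondraček 2012, Chapter 1). It contains $(\lambda+b)^{-\alpha}$ for all $b,\alpha\ge0$.

For a function $\phi$ on $[0,1]$, define the gap below its chord by
$$\Delta\phi(\gamma)=(1-\gamma)\phi(0)+\gamma\phi(1)-\phi(\gamma).$$

**Lemma 3.** *Let $1\le d\le k-1$, $\alpha\ge0$, and $b_1,\dots,b_d>-1$, and set*
$$\phi(\gamma)=e^{\alpha\gamma}\prod_{j=1}^d(1+b_j\gamma)^{-1/2}.$$
*Then $\lambda\mapsto\lambda^{-k/2}\,\Delta\phi\big(1/(1+\lambda)\big)$ belongs to $\mathcal L$.*

**Proof of Lemma 3.** We first write $\phi$ as a nonnegative mixture of elementary functions. If $d$ is odd, append $b_{d+1}=0$. There are then $2m$ factors, where $m$ is an integer with $m\le k/2$. Let $b_j^+$ and $b_j^-$ be the positive and negative parts of $b_j$, and let $\zeta\sim N(0,I_{2m})$. For $\gamma\in[0,1]$,
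$$\prod_j(1-b_j^-\gamma)^{-1/2}=E\exp\Big(\frac\gamma2\sum_jb_j^-\zeta_j^2\Big),$$
$$\prod_j(1+b_j^+\gamma)^{-1/2}=E\exp\Big(-\frac\gamma2\sum_jb_j^+\zeta_j^2\Big)=E\left[\Big(1+\gamma\sum_jb_j^+\frac{\zeta_j^2}{\|\zeta\|^2}\Big)^{-m}\right].$$
The last step integrates out $\|\zeta\|^2\sim\chi^2_{2m}$, which is independent of $\zeta/\|\zeta\|$. Multiplying the two displays shows that $\phi$ is a mixture of functions $e^{\alpha'\gamma}(1+b\gamma)^{-m}$ with $\alpha',b\ge0$.

If $b=0$, such a function is a power series in $\gamma$ with nonnegative coefficients. If $b>0$, then
$$e^{\alpha'\gamma}(1+b\gamma)^{-m}=e^{-\alpha'/b}\sum_{l=0}^\infty\frac{(\alpha'/b)^l}{l!}(1+b\gamma)^{l-m},$$
and the terms with $l\ge m$ are polynomials with nonnegative coefficients. Thus $\phi$ is a nonnegative mixture, finite on all of $[0,1]$, of the functions
$$\gamma^l\quad(l=0,1,\dots)\qquad\text{and}\qquad(1+b\gamma)^{-j}\quad(b>0,\ j=1,\dots,m).$$
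Since $\Delta$ commutes with such mixtures, it suffices to prove the conclusion for these functions. From now on $\gamma=1/(1+\lambda)$, so that $\gamma\in\mathcal L$ and $1-\gamma=\lambda\gamma$.

For $\gamma^l$, the gap is zero when $l\le1$. When $l\ge2$,
$$\lambda^{-k/2}(\gamma-\gamma^l)=\lambda^{1-k/2}(\gamma^2+\dots+\gamma^l),$$
which lies in $\mathcal L$ because $k\ge2$.

For $(1+b\gamma)^{-j}$, write $\psi=(1+b\gamma)^{-1}$ and $\psi_1=(1+b)^{-1}<1$. Then $1-\psi=b\gamma\psi$ and $\psi-\psi_1=b(1-\gamma)\psi\psi_1$. Factoring the differences of powers, the gap is
$$(1-\gamma)(1-\psi^j)-\gamma(\psi^j-\psi_1^j)=b\gamma(1-\gamma)\sum_{i=1}^j\big(1-\psi_1^{\,j+1-i}\big)\psi^i .$$
The coefficients in the sum are positive, and
$$\lambda^{-k/2}\gamma(1-\gamma)\psi^i=\lambda^{i-k/2}\cdot\gamma\cdot(\gamma\psi)\cdot(\psi/\lambda)^{i-1}.$$
The first factor is in $\mathcal L$ because $i\le m\le k/2$. So are the others, since
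$$\gamma\psi=\frac1{\lambda+1+b},\qquad\frac\psi\lambda=\frac1{1+b}\left(\frac1\lambda+\frac b{\lambda+1+b}\right).\qquad\square$$

**Proof of Lemma 2.** Suppose first that $s>0$. Replacing $(r,\xi,\kappa,A)$ by $(\sigma r/s,\ \sigma\xi/s,\ \kappa/s^2,\ A/\sigma^2)$, we may assume $\sigma=s=1$. Let $F(r)$ be the probability to be bounded, and set
$$D(r)=\omega_k(r)\beta_0+(1-\omega_k(r))\beta_\infty-F(r).$$
Integrating out $Z$ and using dominated convergence shows that $D$ is continuous. It is also bounded. We must show that $D\ge0$.

For $\lambda>0$, let $R_\lambda\ge0$ be independent of the other variables, with $\lambda R_\lambda^2\sim\chi_k^2$. Then $R_\lambda U\sim N(0,I_k/\lambda)$ and
$$\lambda^{-k/2}\,ED(R_\lambda)=\frac1{\Gamma(k/2)}\int_0^\infty e^{-\lambda x}D(\sqrt{2x})\,x^{k/2-1}\,dx.\tag{6}$$

We now compute the left side. Put $\gamma=1/(1+\lambda)$. Since $\lambda R_\lambda^2(U_1^2+U_2^2)\sim\chi^2_2$,
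$$E\omega_k(R_\lambda)=(1+1/\lambda)^{-1}=1-\gamma .$$
The variables $R_\lambda U_1+Z$ and $R_\lambda\bar U+\xi$ are independent and normal. Dividing both by $\sqrt{1+1/\lambda}$ gives $EF(R_\lambda)=Q(\gamma)$, where for $\gamma\in[0,1]$ we define
$$Q(\gamma)=\Pr\{Z^2>(1-\gamma)\kappa+\xi_\gamma'A\xi_\gamma\},\qquad \xi_\gamma\sim N\big(0,\gamma I_d+(1-\gamma)\Omega\big),$$
with $\xi_\gamma$ independent of $Z$. Since $Q(0)=\beta_0$ and $Q(1)=\beta_\infty$, it follows that
$$ED(R_\lambda)=\Delta Q(\gamma).$$

Writing a standard bivariate normal vector in polar coordinates gives Craig's (1991) formula,
$$\Pr\{Z^2>u\}=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{u}{2\sin^2\vartheta}\Big)\,d\vartheta,\qquad u\ge0 .$$
Apply it conditionally on $\xi_\gamma$ and take expectations. This shows that $Q$ is a mixture, over $w=1/\sin^2\vartheta$, of the functions
$$\phi_w(\gamma)=e^{-w\kappa(1-\gamma)/2}\det\big((1-\gamma)S_0+\gamma S_1\big)^{-1/2},$$
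where $S_0=I+wA^{1/2}\Omega A^{1/2}$ and $S_1=I+wA$.

Both matrices are positive definite. Let $1+b_1,\dots,1+b_d>0$ be the eigenvalues of $S_0^{-1/2}S_1S_0^{-1/2}$. The determinant then equals $\det(S_0)\prod_j(1+b_j\gamma)$. Hence $\phi_w$ is a positive multiple of a function covered by Lemma 3, with $\alpha=w\kappa/2$.

By Lemma 3 and closure under mixtures, the left side of (6) is in $\mathcal L$. By uniqueness of Laplace transforms, $D(\sqrt{2x})x^{k/2-1}dx$ is a nonnegative measure. Continuity gives $D(r)\ge0$ for all $r\ge0$.

Now suppose $s=0$. At $r=0$ both sides of the claimed inequality are zero. For $r>0$, apply the case already proved along a sequence $s_i\downarrow0$. The event is defined by a strict inequality, so Fatou's lemma bounds its probability at $s=0$ by the lower limit of its probabilities at $s_i$. That limit is at most $\beta_\infty$, since $\omega_k(\sigma r/s_i)\to0$. □

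**Proof of Proposition 1.** By Lemmas 1 and 2, non-coverage given $R$ is at most $\max\{\beta_0,\beta_\infty\}$, and so the same holds under every $\pi\in\Pi$. Conversely, under $\mu\sim N(0,\tau^2W^{-1})$ non-coverage equals
$$\Pr\left\{(\sigma\tau\tilde Z+sZ)^2>\kappa+(\tau G+\xi)'A(\tau G+\xi)\right\},$$
where $\tilde Z$ is an independent standard normal variable. By Fatou's lemma, its lower limit as $\tau\to0$ is at least $\beta_0$. After dividing the inequality by $\tau^2$, the same argument shows that its lower limit as $\tau\to\infty$ is at least $\beta_\infty$. □

**Proof of Proposition 2.** For $A=cI_d$, we have $\beta_\infty=\Pr\{T_d^2>cd/\sigma^2\}$. This equals $\beta$ at $c=t_d^2\sigma^2/d$ and exceeds $\beta$ for smaller $c$.

At this value of $c$, $\beta_0$ is the left side of (3). It is non-increasing and right-continuous in $\kappa$, and is at most $\beta$ at $\kappa=z^2s^2$. Hence $\kappa^*$ exists, and $\beta_0\le\beta$ exactly when $\kappa\ge\kappa^*$. If $\kappa^*>0$ then $s>0$, so $\beta_0$ is continuous in $\kappa$ and equals $\beta$ at $\kappa^*$. Parts (i) and (ii) now follow from Proposition 1.

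For (iii), let $\Sigma=bW^{-1}$ with $b\ge0$. Then $X_+$ and $X$ have the same span, $s^2=b\sigma_v^2$, and $\Omega=bI_d$. At $\kappa=0$, the left side of (3) is $\beta$ if $b>0$ and zero if $b=0$. Thus $\kappa^*=0$ and $CI^*=CI_{ABC}$. The remaining claim is ABC's: the coverage event depends only on the direction of $W^{1/2}(\mu+\varepsilon)$, which is uniform, so its probability is the same as under spherical normal errors. □

**Proof of Proposition 3.** Rescale as in the proof of Lemma 2, so that $\sigma=s=1$ and $\lambda_{\max}(\Omega)$ is bounded. Given $R$, we have $J_+\sim\|R\bar U+\xi\|^2$, so $J_+/d$ has conditional mean $R^2/k+\bar s^2$.

The terms $R^2\|\bar U\|^2$, $2R\bar U'\xi$, and $\|\xi\|^2$ are conditionally uncorrelated. Since $\|\bar U\|^2\sim\text{Beta}(d/2,(k-d)/2)$, the first has variance at most $2dR^4/k^2$. The others have variances $4(R^2/k)\operatorname{tr}(\Omega)$ and $2\operatorname{tr}(\Omega^2)$. Hence
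$$\operatorname{Var}(J_+/d\mid R)\le\frac2d\left(R^2/k+\lambda_{\max}(\Omega)\right)^2=O(V^2/d),$$
uniformly in $R$. By Chebyshev's inequality, $J_+/d=R^2/k+\bar s^2+o_p(V)$.

Likewise $\|\xi\|^2/d=\bar s^2+o_p(1)$. Since $t_d\to z$ and $Z^2$ has a continuous, strictly increasing distribution function on $[0,\infty)$, (3) gives $\kappa^*=z^2\max\{1-\bar s^2,0\}+o(1)$. Therefore
$$h^2=z^2\left(\max\{1,\bar s^2\}+R^2/k\right)+o_p(V),$$
which is the claim. □

**Proof of Proposition 4.** Let $a=a_W$, $d=k-p$, and $c=t_d^2\sigma^2/d$. Choose a $k\times d$ matrix $M$ with $M'X=0$ and $M'W^{-1}M=I_d$. Then $J=\|M'Y\|^2$ and $M'W^{-1}a=0$, so (5) holds. With $(x,y)=(a'\mu/\sigma,M'\mu)$, non-coverage is the event
$$c\|y+M'\varepsilon\|^2<(\sigma x+a'\varepsilon)^2-H^2.\tag{7}$$

Under (i), the law of $(x,y)$ is a mixture over $r$ of densities proportional to $(r^2-x^2-\|y\|^2)^{(p-3)/2}$ on the ball of radius $r$. These are the marginals of uniform distributions on spheres in $\mathbb R^k$. Under (ii) the same holds with exponent $(p-1)/2$, these being the marginals of uniform distributions on balls. In both cases the exponent is nonnegative, and $r=0$ is read as a point mass.

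Anderson's (1955) theorem states that if $f\ge0$ is integrable and even, with convex upper level sets, then its integral over a centered ball is at least its integral over any translate of that ball. Given $r$, $x$, $\varepsilon$, and $H$, the density of $y$ has these properties. The event (7) is either empty or says that $y$ lies in a ball centered at $-M'\varepsilon$. Its probability therefore does not decrease when $M'\varepsilon$ is replaced by zero. The same is clearly true when $r=0$.

After this replacement, condition on $(R,H)$. Since $\mu$, $a'\varepsilon$, and $H$ are mutually independent, Lemma 2 applies with $\kappa=H^2$, $A=cI_d$, and $\Omega=0$. It bounds the conditional probability by
$$\omega\Pr\{|a'\varepsilon|>H\mid H\}+(1-\omega)\beta.\tag{8}$$
The weight $\omega$ is a function of $R$ alone and so is independent of $H$. The expectation of (8) is thus at most $\beta$.

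Under (iii), $M'\Sigma a=0$, so Lemmas 1 and 2 apply directly given $(R,H)$. Since $\beta_0\le\Pr\{|a'\varepsilon|>H\mid H\}$, we again obtain (8). □

**Proof of Proposition 5.** Write $\sqrt nW^{1/2}\mu_n=R_nB_n$, where $R_n\ge0$ and $B_n$ are independent. Take $B_n$ uniform on the unit ball when unimodality is the condition being used, and uniform on the unit sphere otherwise. Enlarging the probability space, we may take $(R_n,B_n)$ independent of $(\varepsilon_n,\hat s_n)$ given $\mu_n$. Let $\tilde s_n=\min\{\sqrt n\hat s_n,s\}$.

Choose a subsequence along which non-coverage approaches its upper limit. By tightness, along a further subsequence
$$(R_n,B_n,\varepsilon_n,\tilde s_n)\to_d(R_*,B,\varepsilon_*,\tilde s),$$
where $R_*$ takes values in $[0,\infty]$ and is independent of $B$.

Let $f$ and $\ell$ be bounded and continuous, with $\ell(r,\cdot)=0$ for all $r$ above some finite $K$. Since $\sqrt n\|\mu_n\|_W\le R_n$, Assumption 3 gives
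$$E[\ell(R_*,B)f(\varepsilon_*,\tilde s)]=E[\ell(R_*,B)]\,Ef(\varepsilon,s).$$
Hence, given $R_*<\infty$, we have $\tilde s=s$ and $\varepsilon_*\sim N(0,\Sigma)$ independently of $(R_*,B)$.

Next, define
$$\eta_n=\frac{\sqrt n\,g_n(\theta)}{1+R_n}=\frac{R_nW^{-1/2}B_n+\varepsilon_n}{1+R_n}.$$
Let $a_n$ and $\sigma_n$ be the sample versions of $a_W$ and $\sigma_v$, which are well defined with probability tending to one. Non-coverage implies $L_n>0$, where
$$L_n=(a_n'\eta_n)^2-\frac{z^2\tilde s_n^2}{(1+R_n)^2}-\frac{t_{k-p}^2\sigma_n^2}{k-p}\min_b\|\eta_n-X_nb\|_{W_n}^2 .$$
This expression extends continuously to $R_n=\infty$. By the continuous mapping theorem, $L_n$ converges in distribution to the same expression $L$ evaluated at the limits. The upper limit of non-coverage is therefore at most $\Pr\{L\ge0\}$.

Given $R_*=\infty$, the limit of $\eta_n$ is $W^{-1/2}B$ and the second term of $L$ vanishes. The direction of $B$ is uniform, so $L\ge0$ has conditional probability $\beta$.

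Given $R_*<\infty$, Proposition 4 with $\mu=R_*W^{-1/2}B$ and $H=zs$ shows that $L>0$ has conditional probability at most $\beta$. It remains to rule out $L=0$. For fixed finite $R_*$ and fixed $B$, $L$ is a polynomial in $\varepsilon_*$ on the range of $\Sigma$. Since $s>0$, some point of that range makes the first term of $L$ vanish, and there $L<0$. The polynomial is thus not identically zero, so $L=0$ has conditional probability zero. Combining the two cases gives $\Pr\{L\ge0\}\le\beta$. □
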